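# Fully complex backpropagation with an entire activation can diverge for an open set of targets

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for the fully complex backpropagation algorithm (FCBPA) assume that the weights stay bounded. We show that analyticity of the activation cannot replace this assumption, even for generic targets and initial weights. Consider a single hidden layer network with at least five hidden nodes, an output activation with nonzero derivative at the origin, and inputs in general position that are at least as numerous as the weights. We construct an entire hidden activation, arbitrarily close to the sine on any given disc, and open sets of targets and of large initial weights on which the following holds. For every small learning rate the error decreases to a positive limit and the gradient tends to zero, yet almost every run escapes to infinity. When samples and weights are equal in number, all these targets can be fitted exactly. In contrast, for one sample and entire activations, small learning rates give convergence from any nondegenerate start for almost every target.

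**Keywords** Complex-valued neural networks · Fully complex backpropagation algorithm · Boundedness · Gross star theorem · Arakelyan approximation

## Introduction

A fully complex-valued neural network has holomorphic activation functions (Kim and Adali 2003). By Liouville's theorem a nonconstant entire activation is unbounded, which obstructs the usual convergence proofs for backpropagation. Zhang et al. (2014) analysed the fully complex backpropagation algorithm (FCBPA) under three assumptions: (A1) the weight sequence is bounded, (A2) the activations are analytic with real Taylor coefficients, and (A3) there are finitely many stationary points. They proved that the error decreases, the gradient tends to zero and the weights converge. Related algorithms were treated by Xu et al. (2015, 2017). The theorem of Absil et al. (2005) makes (A3) unnecessary. The remaining question is whether (A1), a hypothesis on the outcome of training, can be removed.

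Some exceptions must be allowed. The neuron $e^w$ with target $0$ has no minimizer, but this failure disappears when the target is perturbed. More generally, the star theorem of Gross (1918) says that a local inverse of an entire function continues along almost every ray. Hence the gradient flow of $|f(w)-d|^2$, from a fixed regular point, converges for every entire $f$ and almost every $d$. Other results point the same way. Best complex low-rank approximations exist for almost every target (Qi et al. 2020), and complex weights turn many real local minima into saddles (Nitta 2013; Liu 2021). It is therefore natural to ask whether (A1) holds for almost all targets and initial weights when the activations are entire and the learning rate is small.

Divergence is known for real models (Gallon et al. 2022; Kranz et al. 2025), in some cases for generic real targets (arXiv:2612.22491). Those results do not answer the question, since real weights and real targets form null sets in the complex spaces. Fatou–Bieberbach maps (Rosay and Rudin 1988) show that Gross's theorem fails for general entire maps of two variables. A network is much more special, being built from functions of one variable that each obey Gross's theorem.

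We answer the question negatively. The contributions are as follows.

- For every network with at least five hidden nodes and at least as many samples as weights, under nondegeneracy conditions on the inputs and the output activation, we construct an entire hidden activation for which (A1) fails robustly. It fails for an open set of targets, almost every point of an open set of initial weights, and every small constant learning rate.
- With as many samples as weights, this happens although zero-error weights exist.
- One activation serves any countable family of such networks and input sets.
- For a single sample the positive answer does hold, for every width.

In the construction, each hidden weight travels along a tree in its own complex line. At each fork the run passes on one side of a saddle, and this choice steers its later course. Staying on the trees takes about four binary choices each time the weights double in size, while one plane has room for one such choice. Five nodes can therefore share the record. The steering rule is successive approximation, and its use to stabilize an expanding linear system comes from quantized control (Delchamps 1990; Brockett and Liberzon 2000).

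The next section describes the network and the algorithm. The theorems are stated in "Main results" and proved in "Proofs". The last section records what remains open.

## Network structure and FCBPA

The network has $p$ input nodes, $q$ hidden nodes and one output node. Its weight vector $\mathbf w\in\mathbb C^N$, $N=q(p+1)$, consists of output weights $a_1,\dots,a_q\in\mathbb C$ and hidden weights $\mathbf w_1,\dots,\mathbf w_q\in\mathbb C^p$. For samples $\{\mathbf z^k,d_k\}_{k=1}^K\subset\mathbb C^p\times\mathbb C$, put

$$s_k=\sum_{j=1}^q a_jf(\mathbf w_j\cdot\mathbf z^k),\qquad y_k=g(s_k),\qquad E(\mathbf w)=\sum_{k=1}^K|y_k-d_k|^2,\tag{1}$$

where the dot product is bilinear. Write $\partial$ for the Wirtinger derivative with respect to $\mathbf w$. Then

$$\partial E=\sum_k\xi_k\,\partial s_k,\qquad \xi_k=\overline{(y_k-d_k)}\,g'(s_k),\qquad G:=\nabla_{\overline{\mathbf w}}E=\overline{\partial E}.\tag{2}$$

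FCBPA with learning rate $\eta>0$ trains all weights by

$$\mathbf w^{n+1}=\mathbf w^n-\eta\,G(\mathbf w^n).\tag{3}$$

## Main results

We use the following assumptions.

(B1) $q\ge5$ and $K\ge N$.

(B2) For distinct indices $k_1,\dots,k_{p+1}$, the vectors $\mathbf z^{k_1},\dots,\mathbf z^{k_p}$ are linearly independent, and so are $\mathbf z^{k_1},\dots,\mathbf z^{k_{p-1}},\mathbf z^{k_p}-\mathbf z^{k_{p+1}}$.

(B3) $g$ is holomorphic near $0$ and $g'(0)\ne0$.

*Remark 1* Almost every input set satisfies (B2). For $p=1$ it says that the inputs are distinct and nonzero. The identity, $\sin$ and $\tanh$ satisfy (B3). The 1–5–1 architecture simulated by Zhang et al. (2014) satisfies (B1) when $K\ge10$.

**Theorem 1** *Assume (B1)–(B3). Let $f_0$ be holomorphic near the disc $|z|\le R$ with real Taylor coefficients, and let $\varepsilon>0$. There are an entire function $f$ with real Taylor coefficients and $|f-f_0|\le\varepsilon$ on that disc, nonempty open sets $\mathcal D\subset\mathbb C^K$ and $\mathcal W\subset\mathbb C^N$, and $\eta_0>0$ with the following properties. For every $(d_k)\in\mathcal D$, $0<\eta\le\eta_0$ and $\mathbf w^0\in\mathcal W$,*

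(a) $E(\mathbf w^{n+1})\le E(\mathbf w^n)$ *for all* $n$;

(b) $\lim_{n\to\infty}E(\mathbf w^n)>0$;

(c) $\lim_{n\to\infty}\|\nabla_{\overline{\mathbf w}}E(\mathbf w^n)\|=0$.

*Moreover, for every such target vector and learning rate,*

(d) *for almost every* $\mathbf w^0\in\mathcal W$, $\ \lim_{n\to\infty}\|\mathbf w_j^n\|=\infty$ *for* $j=1,\dots,q$;

(e) *if $K=N$, some weight vector has zero error.*

**Corollary 1** *One function $f$ can be chosen for any countable family of networks and input sets satisfying (B1)–(B3). In particular, one $f$ serves $g=\mathrm{id}$ and $g=\sin$, all sizes allowed by (B1), and all inputs with coordinates in $\mathbb Q(i)$ that satisfy (B2).*

The next statement is a short consequence of Gross's theorem. It shows that no such example exists with one sample.

**Theorem 2** *Let $K=1$, let $f$ and $g$ be entire, and suppose that $s_1g'(s_1)\ne0$ at $\mathbf w^0$. For almost every $d_1$ there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, the sequence (3) converges to a zero of $E$.*

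## Proofs

The construction has a small parameter $\rho$ and a large parameter $T$, chosen in this order after all other constants. The constants $c,C>0$, and those implied by $O$ and $\asymp$, do not depend on $\rho$, $T$, $\eta$ or the point considered. The symbol $o(1)$ refers to $T\to\infty$ and is uniform in the point. At a point where the quantity $\operatorname{Re}t$ below has size $L$, *negligible* means $O(\exp(-cL^{1/10}))$. Cauchy estimates on discs of fixed radius are used without comment.

A *hole* of a closed set is a bounded component of its complement. A closed set $A\subset\mathbb C$ is an *Arakelyan set* if it has no holes and, for each closed disc $D$, the union of the holes of $A\cup D$ is bounded.

**Lemma 1** *If $\varphi$ and $\tau$ are holomorphic near an Arakelyan set $A$, there is an entire $F$ with $|F-\varphi|\le|e^{\tau}|$ on $A$.*

*Proof* Arakelyan's theorem (see Rosay and Rudin 1989) says that functions holomorphic near $A$ are uniform limits on $A$ of entire functions. Choose entire $F_1,F_2$ with $|F_1+\tau|\le1$ and $|F_2-e^{F_1}\varphi|\le1/e$ on $A$, and put $F=e^{-F_1}F_2$. □

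### The tree of a hidden node

Put $\lambda=2^{10}$ and $L_\nu=T\lambda^\nu$, and define the *levels*

$$\beta_{\nu,r}=L_\nu+2r\sqrt{L_\nu},\qquad \nu\ge0,\quad 1\le r\le9q.$$

Node $j$ owns the levels with $9(j-1)<r\le9j$. Fix $j$, list its levels as $\beta_1<\beta_2<\cdots$, and put $\beta_0=T/4$. Then

$$\beta_m\asymp T2^{10m/9},\qquad \beta_m-\beta_{m-1}\ge\sqrt{\beta_m}.\tag{4}$$

Define polynomials in a variable $X_0$ by

$$Y_m=\tfrac14e^{-\beta_m}X_{m-1},\qquad X_m=X_{m-1}(1-Y_m)=4e^{\beta_m}Y_m(1-Y_m).\tag{5}$$

On a compact set, $\log^+|X_m|$ is at most a constant times $2^m$. By (4), $\sum|Y_m|$ converges locally uniformly, so $X_m$ tends to a nonconstant entire function $\Psi(X_0)$. Put

$$S=\{z:|z|\ge e^{T/4},\ |\arg z|\le1\},\qquad \mathcal A=\Psi^{-1}(S),\qquad t=\operatorname{Log}\Psi\ \text{ near }\mathcal A.$$

If some $X_m$ lies in $(-\infty,0]$, so does $\Psi$. Thus on $\mathcal A$ we have $X_0\notin(-\infty,0]$ and $Y_m\notin(-\infty,0]\cup[1,\infty)$. We use the coordinate

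$$x=T^{-9}(\zeta+iM)^{10},\qquad \zeta=\operatorname{Log}X_0,\tag{6}$$

where the constant $M$ is fixed later. Let $\Omega$ be the image of $\{\operatorname{Re}\zeta\ge T/5,\ |\operatorname{Im}\zeta|\le\pi\}$, on which (6) is injective.

The *root* is the point at which $X_1=e^{T/2}$ and $\operatorname{Re}Y_1<1/2$. A path from the root is *tame* if along it $|\operatorname{Im}t|\le1/2$ and $\operatorname{Re}t$ never falls more than $1$ below its running maximum. Points of tame paths are *accessible*. Such a point has *index* $m$ if the running maximum lies between the midpoints of $[\beta_{m-1},\beta_m]$ and $[\beta_m,\beta_{m+1}]$. Before the first midpoint the index is $1$. Primes denote derivatives in $x$.

**Lemma 2** *The set $\mathcal A$ is an Arakelyan set. An accessible point of index $m$ is the centre of an $x$-disc of radius $c$ in $\Omega$, corresponding to points of $\mathcal A$, on which:*

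(i) $|x|\asymp\operatorname{Re}t\asymp\beta_m$ *and* $|1-Y_m|\ge c$;

(ii) $t-\operatorname{Log}X_m$, $\ 1/Y_l$ *for* $l<m$, *and* $Y_l$ *for* $l>m$ *are negligible;*

(iii) $c\min(1,|t-\beta_m|^{1/2})-o(1)\le|t'|\le C$, *and* $|t''|\ge c$ *where* $|t-\beta_m|\le c$.

*Proof* The complement of $S$ is connected and unbounded. By the open mapping theorem, $\Psi$ would map a hole of $\mathcal A$ into $S$, so there is none. Let $D$ be a disc about $0$ on which $|\Psi|\le R_1$. The same argument gives $|\Psi|\le R_1$ on every hole of $\mathcal A\cup D$, and the closure of each hole meets $D$. Where $|X_m|=e^{\beta_m}$ we have $|\Psi|\ge e^{\beta_m}/2$, which exceeds $R_1$ for large $m$. Hence all these holes lie in the bounded set $\{|X_m|<e^{\beta_m}\}$.

Put $u=\operatorname{Log}X_m$ and $D_m=\sqrt{\beta_m}/4$. Define *cell* $m$ by

$$|\operatorname{Im}u|<\tfrac34,\qquad \beta_{m-1}+D_m<\operatorname{Re}u<\beta_{m+1}-D_m,\qquad \big(\operatorname{Re}Y_m<\tfrac12\ \text{ or }\ \operatorname{Re}u>\beta_m-2\big).$$

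We first prove (i)–(iii) on this cell. By (5), $\sum_{l>m}|Y_l|=O(e^{-D_m})$, so $t-u$ is negligible. The last condition of the cell gives $|1-Y_m|\ge c$. Also

$$|X_{m-1}|\ge\tfrac12\min(|X_m|,e^{\beta_m})\ge\tfrac12e^{\beta_{m-1}+D_m}.$$

Write $\Lambda_l=\log|Y_l|$. For $m\ge2$, downward induction in (5) shows that every $Y_l$ with $l<m$ is large, and that

$$c\sqrt{\beta_m}\le\Lambda_{m-1}\le C\beta_m,\qquad \Lambda_l=\tfrac12(\beta_{l+1}-\beta_l+\Lambda_{l+1})+O(1)\quad(l\le m-2).\tag{7}$$

Among any nine consecutive gaps $\beta_{l+1}-\beta_l$, one is comparable to $\beta_l$. Thus (7) gives $\Lambda_l\ge c\min(\sqrt{\beta_m},2^{-m}\beta_m)\ge c\beta_m^{1/10}$, which proves (ii). Since $\operatorname{Re}\zeta=\beta_1+\Lambda_1+\log4$, these estimates also give

$$T/5<\operatorname{Re}\zeta\asymp2^{-m}\beta_m\asymp T2^{m/9}.$$

Hence $|x|\asymp\beta_m$ and $|dx/d\zeta|\asymp2^m$.

For $\omega=\log Y_m$ we have $d\omega/d\zeta=\prod_{l<m}(1-2Y_l)/(1-Y_l)=2^{m-1}(1+o(1))$. Therefore $|d\omega/dx|\asymp1$. Now (iii) follows from

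$$\frac{du}{d\omega}=\frac{1-2Y_m}{1-Y_m},\qquad \frac{d^2u}{d\omega^2}=\frac{-Y_m}{(1-Y_m)^2},\qquad (1-2Y_m)^2=1-e^{u-\beta_m}.$$

Finally, $\operatorname{Re}Y_m=1/2$ implies $\operatorname{Re}u\ge\beta_m$. A path can therefore violate the last condition of the cell only after $\operatorname{Re}u$ has fallen by $2$. Thus a tame path stays in cell $m$ while its index is $m$. When the index increases, $Y_{m+1}$ is negligible and the path is in cell $m+1$. To leave the cell from an accessible point, $u$ must change by at least $1/5$. As $|u'|\le C$, the required disc exists. □

We next attach a steering term to each fork. With principal square roots, put

$$\chi_m=\frac{-i\sqrt{Y_m}}{\sqrt{1-Y_m}},\qquad \varsigma_{\nu,r}(t)=\Big(1+\exp\frac{\beta_{\nu,r}+\sqrt{L_\nu}-t}{L_\nu^{1/4}}\Big)^{-1},\qquad \psi_\nu(t)=\frac{2i\,(t^{-2}-L_{\nu-1}^{-2})}{(\lambda^2-1)L_\nu}.$$

Let $(\nu,r)$ be determined by $\beta_m=\beta_{\nu,r}$, let $\delta_{j1}$ be the Kronecker symbol, and define

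$$h_j=\delta_{j1}t^{-2}+\sum_{m\ge1}2^{-r-2}\chi_m\,\varsigma_{\nu,r}(t)\,\psi_\nu(t).\tag{8}$$

The series converges locally uniformly near $\mathcal A$.

**Lemma 3** *Along a tame path, and on the discs of Lemma 2 about its points, each $\chi_m$ in (8) may be replaced by a constant $b_{\nu,r}=\pm1$ with negligible total error. If $\pm\operatorname{Im}t\ge1/T$ on the part of the path where $|\operatorname{Re}t-\beta_{\nu,r}|\le\sqrt{L_\nu}/2$, then $b_{\nu,r}=\pm1$ with the same sign. Where $\operatorname{Re}t\asymp L$,*

$$h_j=O(T^{-2}),\qquad h_j'=-2\delta_{j1}t^{-3}t'+o(L^{-3}).\tag{9}$$

*Proof* By Lemma 2 the $\chi_m$ are uniformly bounded. The factors $\varsigma_{\nu,r}$ with $\operatorname{Re}t\le\beta_{\nu,r}+\sqrt{L_\nu}/2$ have a negligible sum. Once $\operatorname{Re}t>\beta_{\nu,r}+\sqrt{L_\nu}/4$, the number $1/Y_m$ is negligible. Then $\chi_m=\operatorname{sign}(\operatorname{Im}Y_m)+O(1/|Y_m|)$, and the sign cannot change because $Y_m$ avoids the two real slits.

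Before the fork, $Y_m$ is small and $\operatorname{Im}Y_m$ has the sign of $\operatorname{Im}X_m$. It cannot vanish while $X_m$ is nonreal. This gives the sign rule.

For (9), note that $\sum_\nu|\psi_\nu|=O(T^{-3})$ and $\sum_\nu|d\psi_\nu/dt|=O(L^{-3}/T)$. The derivatives of the $\varsigma_{\nu,r}$ contribute negligibly unless $L_\nu\asymp L$. In that case they are $O(L^{-1/4})$, while $\psi_\nu=O(L^{-3})$. □

From now on $t_j$ denotes the function $t$ of node $j$.

### The activation, the targets and the initial weights

Choose the following $N$ distinct samples:

- $qp$ *anchors*, consisting of a set $I_j$ of $p-1$ samples and one further sample $k_j$ for each node $j$;
- $q-1$ *links* $k'_2,\dots,k'_q$;
- one *driving* sample, denoted $*$.

Any other samples are *idle*. Fix small $\alpha,\varepsilon_0>0$ such that $g'(\alpha)\ne0$ and $d_*^\circ:=g(0)-\varepsilon_0/\overline{g'(0)}$ equals $g(s_*^\circ)$ for some $s_*^\circ$ with $g'(s_*^\circ)\ne0$. Put $s_{k_j}^\circ=\alpha$, put $s_k^\circ=0$ for the remaining $k\ne*$, and let $d_k^\circ=g(s_k^\circ)$.

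Let $\mathbf e_j$ be a unit vector with $\mathbf e_j\cdot\mathbf z^k=0$ for $k\in I_j$. By (B2), the numbers $\mathbf e_j\cdot\mathbf z^k$, $k\notin I_j$, are nonzero and distinct. Choose the phases of the $\mathbf e_j$ so that numbers belonging to different nodes have different arguments, and none has the argument of a conjugate of one of them.

Choose vectors $\mathbf o_j$ and $\mathbf w_j^\dagger$ so that the closed unit discs about $\mathbf o_j\cdot\mathbf z^k$ $(k\in I_j)$ and about $\mathbf w_j^\dagger\cdot\mathbf z^k$ (all $k$), their conjugates, and the disc $|z|\le R$ are pairwise disjoint. Define the *tongues*

$$\Omega_{jk}=\mathbf o_j\cdot\mathbf z^k+(\mathbf e_j\cdot\mathbf z^k)\,\Omega,\qquad k\notin I_j.$$

On $\Omega$ we have $\operatorname{Re}x\ge cT$ and

$$\operatorname{Im}x=(10+o(1))(M+\operatorname{Im}\zeta)(\operatorname{Re}x/T)^{9/10}.$$

Dilation by $\mu>0$ multiplies the right side by $\mu^{1/10}$. For large $M$, the finitely many distinct dilates that occur are therefore separated by more than the translations involved. Tongues in different directions are disjoint for large $T$. Thus the discs, the tongues and their conjugates are pairwise disjoint. They are closed topological discs and half-strips with piecewise smooth boundaries, and their union is an Arakelyan set.

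For $k\notin I_j$, define a function on the tree of node $j$ by

$$\varphi_{jk}=\begin{cases}\alpha,&k=k_j,\\ e^{it_j},&j\ge2,\ k=k'_j,\\ -e^{it_1},&j=1,\ k\text{ a link},\\ h_j,&k=*,\\ 0,&\text{otherwise.}\end{cases}$$

By Lemmas 1 and 2, an entire function of $X_0$ approximates $\varphi_{jk}$ within $|e^{-t_j}|$ on $\mathcal A$. Through (6) it is holomorphic near $\Omega$, and we transfer it to $\Omega_{jk}$. On the disc about $\mathbf o_j\cdot\mathbf z^k$, $k\in I_j$, prescribe the function $z-\mathbf o_j\cdot\mathbf z^k$. On $|z|\le R$ prescribe $f_0$.

The remaining discs are used only for (e). Split the $N$ chosen samples into $q$ groups of size $p+1$, with $k_j$ in group $j$. On the disc about $\mathbf w_j^\dagger\cdot\mathbf z^k$ prescribe $\alpha$ if $k=k_j$, the function $s_k^\circ+z-\mathbf w_j^\dagger\cdot\mathbf z^k$ for the other members of group $j$, and $0$ otherwise.

Extend these prescriptions to the conjugate sets by reflection. Lemma 1 gives an entire $F$ with error at most $|z|^{-5}$ on the tongues, $T^{-5}$ on the unit discs and $\varepsilon$ on $|z|\le R$. The function

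$$f(z)=\tfrac12\big(F(z)+\overline{F(\bar z)}\big)$$

has real Taylor coefficients and satisfies the same bounds. This is our activation.

Write $\mathbf w_j=\mathbf o_j+x_j\mathbf e_j+\mathbf n_j$, with $\mathbf n_j$ Hermitian-orthogonal to $\mathbf e_j$. Collect the $a_j-1$ and $\mathbf n_j$ in $\theta\in\mathbb C^{qp}$. The coordinates $(\theta,\mathbf x)$ are orthonormal, so (3) keeps its form. For accessible $x_j$ and small $\theta$,

$$f(\mathbf w_j\cdot\mathbf z^k)=\varphi_{jk}\big(x_j+\ell_{jk}(\theta)\big)+O\big((\operatorname{Re}t_j)^{-5}\big),\qquad k\notin I_j,\tag{10}$$

where the $\ell_{jk}$ are fixed linear forms. We write

$$t=t_1(x_1)=\sigma+iv,\qquad \gamma=\sigma^{-3}.$$

Fix a small constant $\delta$. Call $\mathbf w$ *regular* if all $x_j$ are accessible, $\|\theta\|\le\delta$ and $|t_j(x_j)-t|\le\delta$. On a ball of fixed radius about a regular point, the derivatives of the $s_k$ of each fixed order are uniformly bounded.

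Let $\mathcal S=(\theta,s_{k'_2},\dots,s_{k'_q})\in\mathbb C^{N-1}$ and $J=\partial\mathcal S$. Apart from the shifts and errors in (10),

$$s_{k'_j}=a_je^{it_j}-a_1e^{it_1}.\tag{11}$$

Different nodes own different levels, so by Lemma 2 at most one $|t_j'|$ is smaller than $c$. Hence $JJ^*\ge cI$ near regular points. Let $P$ be the orthogonal projection onto the range of $J^*$.

Let $\mathbf w^\circ$ be the point with $\theta=0$ and each $x_j$ at its root. The anchor values are $\alpha a_j$ and $a_j\,\mathbf n_j\cdot\mathbf z^k$, up to $O(T^{-5})$, so their derivative in $\theta$ is uniformly invertible. Consequently the vectors $P\,\overline{\partial s_k}$ for anchors and links form a uniformly nondegenerate basis of the range of $P$. For the other samples, $\partial s_k=O(T^{-2})$. By (2), we can therefore adjust the anchor and link targets so that $PG(\mathbf w^\circ)=0$ and

$$d_k=d_k^\circ+O(T^{-2})\quad\text{for all }k.\tag{12}$$

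Take neighbourhoods $\mathcal D$ of this target vector and $\mathcal W$ of $\mathbf w^\circ$, of diameter at most $T^{-2}$, so small that

$$\|PG\|\le\sigma^{-5}\tag{13}$$

on $\mathcal D\times\mathcal W$. They do not depend on $\eta$.

Let $E_0$ be the part of $E$ that omits the links. By (9), (10) and (12), the following hold near regular points:

- derivatives of $E_0$ of order at most two that involve $\mathbf x$ are $O(\gamma)$;
- the real Hessian of $E_0$ in $\theta$ is at least $cI$;
- for each link, the real Hessian of $|g(s_k)-d_k|^2$ in $s_k$ is at least $cI$;
- $\xi_*=\varepsilon_0+O(T^{-2})$.

### The iteration

Fix a target vector in $\mathcal D$, an initial point in $\mathcal W$ and $\eta\le\eta_0$, where $\eta_0$ is a small constant. Call an initial segment of the run *admissible* if its points are regular and satisfy (13), and the polygonal path of each $x_j$, joined to its root, is tame. Lemmas 4–6 concern admissible segments. We write $\Delta$ for the change in one step.

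**Lemma 4** *At each point of an admissible segment, $G$, $\nabla_{\bar\theta}E_0$ and the link values of $\xi_k$ are $O(\gamma)$, while $\theta$ and $t_j-t$ are $O(T^{-2})$. The next iterate also satisfies (13).*

*Proof* Let $\boldsymbol\mu$ consist of $\nabla_{\bar\theta}E_0$ and the link values of $\bar\xi_k$. Then

$$G=J^*\boldsymbol\mu+(0,\nabla_{\bar{\mathbf x}}E_0),$$

and the last term is $O(\gamma)$. By (13), $\boldsymbol\mu=O(\gamma)$, and so $G=O(\gamma)$. At $\theta=0$ we have $\nabla_{\bar\theta}E_0=O(T^{-2})$, so strong convexity gives $\theta=O(T^{-2})$. For links, (12) gives $s_k=O(T^{-2})$, and (11) yields $t_j-t=O(T^{-2})$.

Differentiating the formula for $G$ gives

$$DG[V]=J^*QJV+O(\gamma\|V\|).$$

Here $Q$ is the real-linear block diagonal operator formed from one half of the Hessians listed above. It is symmetric, with $cI\le Q\le CI$. The step has length $O(\eta\gamma)$, and $P$ changes by the same order. Hence the new value of $PG$ is

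$$(I-\eta J^*QJ)PG+O(\eta\gamma^2).$$

Its norm is at most $(1-c\eta)\sigma^{-5}+C\eta\sigma^{-6}$. Since $\Delta\sigma=O(\eta\gamma)$, this proves (13) at the next iterate for large $T$. □

Since $J\Delta\mathbf w=-\eta JPG$, both $\Delta\theta$ and, for each link, $\partial_{\mathbf x}s_k\cdot\Delta\mathbf x$ are $O(\eta\sigma^{-5})$. Inserting this and (10) into (2) gives

$$-\eta\|\nabla_{\bar{\mathbf x}}E\|^2=\partial_{\mathbf x}E\cdot\Delta\mathbf x=\xi_*\sum_ja_jh_j'\big(x_j+\ell_{j*}(\theta)\big)\Delta x_j+O(\eta\sigma^{-8}).\tag{14}$$

The real part of (14) gives progress, and its imaginary part gives an approximate conservation law. A *junction* is a disc $|t-\beta_{\nu,r}|\le\rho$.

**Lemma 5** *Outside the junctions, $\Delta\sigma\ge c\rho\eta\gamma$. Consequently $\sigma$ never falls more than $3\rho$ below its running maximum.*

*Proof* Let $V$ be a unit vector in $\ker J$. Its $\theta$-part vanishes, and (11) gives $t_j'V_j=t_1'V_1+o(1)$. Outside the junctions, Lemma 2 gives $|t_j'|\ge c\sqrt\rho$, so $|t_1'V_1|\ge c\sqrt\rho$. By (9),

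$$\partial E\cdot V=-2\varepsilon_0\gamma\,t_1'V_1+o(\gamma).$$

Hence $\|\nabla_{\bar{\mathbf x}}E\|^2\ge c\rho\gamma^2$. The right side of (14) is $-2\varepsilon_0\gamma\Delta t+o(\eta\gamma^2)$, which proves the first claim. The second follows because steps are $o(1)$ and junctions are far apart. □

**Lemma 6** *If $\rho$ is small and $T$ is large, then $|v|\le1/3$ throughout an admissible segment.*

*Proof* Stage $\nu$ ends, and stage $\nu+1$ begins, when $\sigma$ first reaches $L_{\nu+1}/2$. Stage $0$ begins at $\mathbf w^0$. Consider stage $\nu$ and put $L=L_\nu$, so that $\sigma\asymp L$.

*Conservation.* By (8) and Lemma 3, each $h_j$ varies by $O(L^{-2})$ during the stage. At fixed $\theta$, so does $\nabla_{\bar\theta}E_0$. Along the run this gradient is $O(L^{-3})$. Strong convexity therefore shows that $\theta$, and hence $\xi_*$, varies by $O(L^{-2})$.

Let a tilde denote values at the start of the stage, and put

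$$\kappa_j=\tilde\xi_*\tilde a_j/\varepsilon_0=1+O(T^{-2}),\qquad H(\mathbf x)=\sum_j\kappa_j\,h_j\big(x_j+\ell_{j*}(\tilde\theta)\big).$$

The left side of (14) is real, and freezing the coefficients on its right side costs $O(\eta L^{-8})$. Thus

$$\operatorname{Im}\Delta H=O(\eta L^{-8}).\tag{15}$$

In (8), the terms from earlier stages are affine in $t_j^{-2}$ up to negligible errors, and those from later stages are negligible. Since $t_j=t+o(1)$, Lemma 3 gives

$$H=A_\nu+B_\nu t^{-2}+\hat v(\sigma)\,\psi_\nu(\sigma)+o(L^{-3}),\qquad \hat v(\sigma)=\sum_{r=1}^{9q}2^{-r-2}b_{\nu,r}\,\varsigma_{\nu,r}(\sigma).\tag{16}$$

Here $A_\nu$ and $B_\nu$ are constant during the stage, $B_0=\kappa_1$, and $B_\nu=1+O(1/T)$. The $\kappa_j$ change by $O(L^{-2})$ between stages. So, with $\hat v_\nu=\sum_r2^{-r-2}b_{\nu,r}$,

$$B_{\nu+1}=B_\nu+\frac{2i\,\hat v_\nu}{(\lambda^2-1)L_\nu}+o(1/L_\nu).\tag{17}$$

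Consider any iterate of the stage. For each junction visited so far, group the steps from its first visit through its latest visit into one episode. There are at most $9q$ episodes. Between the endpoints of an episode, $t$ changes by $O(\rho)$, so by (16) $H$ changes by $O(\rho L^{-3})$. By Lemma 5 there are $O(L^4/(\rho\eta))$ other steps, and by (15) they change $\operatorname{Im}H$ by $O(L^{-4}/\rho)$ in total. For large $T$, it follows that $\operatorname{Im}H$ is constant up to $O(\rho L^{-3})$ during the stage.

*The course of the run.* We have

$$\operatorname{Im}(B_\nu t^{-2})=\sigma^{-2}\operatorname{Im}B_\nu-2v\sigma^{-3}+o(L^{-3}).$$

Taking imaginary parts in (16) therefore gives

$$v=V_\nu(\sigma)-\hat v(\sigma)U_\nu(\sigma)+O(\rho),\tag{18}$$

where, for a real constant $k_\nu$,

$$V_\nu(\sigma)=\tfrac12\sigma\operatorname{Im}B_\nu+k_\nu\sigma^3,\qquad U_\nu(\sigma)=\frac{\sigma^3L_{\nu-1}^{-2}-\sigma}{(\lambda^2-1)L_\nu}.$$

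Note that $U_\nu(L_{\nu-1})=0$ and $U_\nu(L_\nu)=1$. By (17), the linear coefficients of $V_{\nu+1}$ and $V_\nu-\hat v_\nu U_\nu$ differ by $o(1/L)$. By (18), their values at the end of the stage differ by $O(\rho)$. Hence

$$V_{\nu+1}=V_\nu-\hat v_\nu U_\nu+O(\rho)\quad\text{on }[0,L_{\nu+1}].\tag{19}$$

*One stage of steering.* Suppose that $|V_\nu(L_\nu)|\le1/4$, and put

$$v_r=V_\nu(L_\nu)-\sum_{l\le r}2^{-l-2}b_{\nu,l}.$$

Where $|\sigma-\beta_{\nu,r}|\le\frac23\sqrt L$, equation (18) reads $v=v_{r-1}+O(\rho)$. By the sign rule of Lemma 3, $b_{\nu,r}=\operatorname{sign}v_{r-1}$ unless $v_{r-1}=O(\rho)$. In either case, induction on $r$ gives $|v_r|\le2^{-r-2}+O(\rho)$. Since $9q\ge45$, (19) yields

$$|V_{\nu+1}(L_\nu)|\le2^{-47}+C\rho,\qquad |V_{\nu+1}(L_{\nu-1})|\le|V_\nu(L_{\nu-1})|+C\rho.\tag{20}$$

*Induction over the stages.* Choose $\rho$ with $2C\rho\le2^{-47}$. Let $V(\sigma)=a(\sigma/L_\nu)+b(\sigma/L_\nu)^3$ have modulus at most $e_0=2^{-46}$ at $L_{\nu-1}$ and $L_\nu$. Then $|\lambda^2a+b|\le\lambda^3e_0$ and $|a+b|\le e_0$. So $|a|\le2\lambda e_0$, $|b|\le3\lambda e_0$, and

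$$|V|\le4\lambda^4e_0=\tfrac1{16}\quad\text{on }[0,L_{\nu+1}].\tag{21}$$

At the start, $v$ and $\operatorname{Im}B_0$ are $O(T^{-2})$, so we may take $V_0=o(1)$ on $[0,L_0]$. By induction, (20) and (21) give

$$|V_\nu(L_{\nu-1})|\le2^{-47}+C\rho,\qquad |V_\nu|\le\tfrac1{16}\ \text{ on }[0,L_\nu]$$

for every stage reached. The errors do not accumulate, because the first bound in (20) is renewed at every stage.

By (18) and (19), $|v|\le1/16+O(\rho)$ before and after the group of levels in a stage. Within that group, $v$ lies within $O(\rho)$ of a number between consecutive $v_r$. Hence $|v|\le1/4+O(\rho)\le1/3$. These estimates use only signs already determined, so they also apply to an unfinished stage. □

We now prove the parts of Theorem 1 in turn.

*Proof of (a)–(c)* Lemma 4 preserves (13). Lemmas 4–6 show that every other condition of admissibility holds with a fixed margin, whereas a step has length $o(1)$. By induction, the whole run is admissible.

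The Hessian of $E$ is uniformly bounded near regular points. For small $\eta_0$ it follows that

$$E(\mathbf w^{n+1})\le E(\mathbf w^n)-\eta\|G(\mathbf w^n)\|^2.\tag{22}$$

This gives (a), and summation gives (c). Since $s_*=O(T^{-2})$, (12) gives $|y_*-d_*|\ge c$, which proves (b). □

*Proof of (d)* If $\sigma$ is unbounded, then $\sigma\to\infty$ by Lemma 5. Since $|x_j|\asymp\sigma$, all hidden weights then tend to infinity.

Suppose instead that $\sigma$ is bounded. Then the run is bounded. A bounded sequence (3) satisfying (22) for a real analytic function converges (Absil et al. 2005). Its limit $\mathbf w^\star$ is stationary, and by Lemma 5 it lies over a junction. Let node $j$ own that level. Then $|t_j''|\ge c$ at the limit, and $|t_l'|\ge c$ for $l\ne j$.

By the implicit function theorem, the level set of $\mathcal S$ through $\mathbf w^\star$ is a holomorphic curve, parametrized by $x_j$ in a disc of fixed radius. On this curve $\theta$ and the link errors are constant, and $t_1=t_j+o(1)$ by (11). Equations (9) and (10) give, in the $C^2$ norm on a smaller disc,

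$$E=\text{const}-4\varepsilon_0\gamma^\star\operatorname{Re}t_j(x_j)+o(\gamma^\star),$$

where $\gamma^\star$ is the value of $\gamma$ at the limit. Since $|t_j''|\ge c$, the second derivative is negative in some real direction. As $\mathbf w^\star$ is stationary, the real Hessian of $E$ has a negative eigenvalue there.

For small $\eta_0$, the map (3) is a local diffeomorphism on an open set containing all regular points. For such a gradient map, the initial points whose runs stay in that set and converge in it to a stationary point with a negative Hessian eigenvalue form a null set. This follows from the centre-stable manifold theorem and does not require isolated stationary points (Panageas and Piliouras 2017; Lee et al. 2019). Hence (d) holds. □

*Proof of (e)* Take $a_j=1$ and $\mathbf w_j=\mathbf w_j^\dagger$. With the functions prescribed on the corresponding discs, the output vector is $(d_k^\circ)$. Its Jacobian is invertible, because any $p$ inputs are independent and $g'(s_k^\circ)\ne0$. On a fixed neighbourhood, the actual output map differs from this one by $O(T^{-5})$. By the inverse function theorem, its image contains a ball of fixed radius about $(d_k^\circ)$. By (12) that ball contains $\mathcal D$. □

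*Proof of Corollary 1* Enumerate the family. For its $l$th member, choose tongue directions different from all earlier ones and their conjugates. Choose its unit discs outside $|z|\le l$ and away from all earlier pieces. Both choices are possible because the earlier tongues approach finitely many directions. Then take its $T$ so large that its tongues also avoid these pieces and the disc $|z|\le l$.

The resulting discs and half-strips are pairwise disjoint and locally finite. Only finitely many meet a given disc $D$, and the others enclose no further holes. Their union is therefore an Arakelyan set, and one application of Lemma 1 gives $f$. The proof for each member uses only the bounds on its own pieces. □

*Proof of Theorem 2* Drop the sample index and let $y^0$ be the initial output. By Gross's theorem, for almost every $d$ the local inverse of $g$ determined by the initial value of $s$ continues along $[y^0,d]$. We may also assume that $g(0)\notin(y^0,d]$.

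Along the flow $\dot{\mathbf w}=-G$ we have $\dot y=-\|\partial y\|^2(y-d)$. So $y$ moves along this segment, and $s$ stays on a compact arc on which $s\,g'(s)\ne0$. The identity $\sum_ja_j\,\partial s/\partial a_j=s$ gives $\|\partial y\|\ge c/\|\mathbf w\|$. Therefore

$$\|\dot{\mathbf w}\|=|\dot y|/\|\partial y\|\le C\|\mathbf w\|\,|\dot y|.$$

By Gronwall's inequality the trajectory is bounded and has finite length. It converges to a point where $y=d$ and $\partial y\ne0$.

For small $\eta$, the Euler scheme (3) enters any prescribed neighbourhood of that point. There each step multiplies $|y-d|$ by at most $1-c\eta$ and has length at most $C\eta|y-d|$. Summing these lengths shows that the run stays nearby and converges to a zero of $E$. □

## Conclusion

The boundedness assumption in the convergence theory of FCBPA does not follow from analyticity, even after null sets of targets and initial weights are excluded. Under (B1)–(B3), a suitable entire activation gives monotone error and vanishing gradient while the weights escape with positive probability, at every small constant learning rate. A general theorem without (A1) must therefore restrict the activation, the data, the architecture or the initialization.

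The activation here is specially constructed, depends on the chosen countable family of inputs, and comes with no growth bound. The initial weights are too large for a meaningful simulation. We have not settled whether (A1) holds generically for the sine itself, for activations of finite order, or for networks with more weights than samples.
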